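# When Do Diffusion Scores Disentangle? An Information Complexity Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to disentangle content from speaker in a diffusion model is to write the conditional score as a content term plus a speaker term. We determine what it costs to find a latent space in which this is accurate. We assume only that the two factors are independent, that the data have a finite second moment, and that the data carry finite information about the factors.

As the $L^2$ error of adding separately trained scores tends to zero, the least information the latent must carry about the factors *equals* the information complexity of sampling the data by a two-party protocol. Training the two terms jointly saves at most a factor of four. It follows that encoders of the data alone can make separately trained scores add, up to arbitrarily small error, exactly when the data can be sampled with vanishing privacy leakage.

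Conditional independence of the factors given the data is not enough. We give conditionally independent models in which every such encoder leaves a constant fraction of the error incurred by ignoring the factors altogether. Our constructions are existence results, and we make no claim about their efficiency.

## 1 Introduction

Diffusion models (DMs) generate data by following the scores of noisy versions of the data distribution (Ho et al., 2020; Song et al., 2021). When data depend on two factors, such as the content and the speaker of an utterance, one would like each factor to control its own part of the score. The parts can then be recombined freely.

Anonymous (2024) builds a theory of voice conversion around this idea. The factors are taken to be independent, both marginally and given the speech. A score network with a content branch and a speaker branch is proposed as a bottleneck, and the constrained network is *assumed* to be accurate in $L^2$. The same additive form underlies compositional generation (Liu et al., 2022).

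The additive form is exact when the factors occupy independent orthogonal subspaces (Wang et al., 2025; Bradley et al., 2025). It can fail otherwise, because noising does not commute with taking products of densities (Du et al., 2023). However, DMs are often run in a learned latent space, so a failure in one representation may only mean that the representation was poorly chosen. This leads to our question: *over all possible latent spaces, when can the score be split between content and speaker, and at what price?*

The answer comes from communication complexity. Give the content to one party and the speaker to another, and let them talk until a listener can sample the speech. The least information their conversation must reveal is the *information complexity* of the model.

Our contribution has three parts. All of them concern two independent factors and data with finite second moment and finite mutual information with the factors.

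1. **An exact price.** The least information about the factors that a latent must carry, for separately trained scores to add with vanishing error, equals the information complexity (Theorem 1). Jointly trained branches need at least a quarter of it (Theorem 2).
2. **A necessary and sufficient condition.** For encoders that see only the data, the error of adding separately trained scores can be made arbitrarily small if and only if the conversation need reveal nothing beyond the data. For data with a density in dimension at least two, a diffeomorphism then suffices (Theorem 3).
3. **Obstructions that no encoder removes.** The two independence assumptions of Anonymous (2024) do not make a two-branch score accurate in any latent space computed from the data (Theorem 4). If the encoder may also see the factors, a single data bit can force the latent to carry $\Omega(n)$ nats about $n$-bit factors (Theorem 5).

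## 2 Content-speaker disentanglement of scores

Let the speech be $X=\psi(Z,G,\Xi)$, with content $Z$, speaker $G$ and independent hidden noise $\Xi$. The measurable map $\psi$ is arbitrary. We call $S=(Z,G)$ the *labels*. Each branch of the score is given its true label, so our results concern what the architecture can express. Logarithms are natural.

**Assumption 1.** *$Z$ and $G$ are independent and take values in standard Borel spaces. The speech $X\in\mathbb R^d$ satisfies $\mathbb E|X|^2<\infty$ and $I(S;X)<\infty$.*

**Definition 1.** *A* latent *is a random vector $Y$ of any finite dimension, jointly distributed with $(S,X)$, such that $\mathbb E|Y|^2<\infty$ and $X$ is a function of $Y$. Its* rate *is $R(Y)=I(S;Y)$. It is* label-free *if $S-X-Y$ is a Markov chain.*

Every latent has $R(Y)\ge I(S;X)$, with equality exactly when it is label-free.

We write the reverse diffusion for $Y$ as
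$$\xi_t=tY+W_t,\qquad t\ge0,$$
where $W$ is an independent Brownian motion (Montanari, 2023). Thus $\xi_t/t$ is $Y$ plus Gaussian noise of variance $\sigma^2=1/t$. Let $\mathcal F_t$ be the filtration of $\xi$. For a function $U$ of $S$, define the denoisers
$$m_t^U=\mathbb E[Y\mid\mathcal F_t,U],\qquad m_t=\mathbb E[Y\mid\mathcal F_t].$$
By Tweedie's formula, the score conditioned on $U$ is $s^U=t\,m^U_t-\xi_t$. We write $s$ for the unconditional score.

**Definition 2.** *The error of adding separately trained scores is*
$$L_{\rm sum}(Y)=\frac12\int_0^\infty\mathbb E|s^S-s^Z-s^G+s|^2\,d\sigma^2=\frac12\,\mathbb E\int_0^\infty|m^S_t-m^Z_t-m^G_t+m_t|^2dt.$$
*The error of the best jointly trained decomposed score is*
$$L_{\rm dec}(Y)=\inf_{a,b}\ \frac12\,\mathbb E\int_0^\infty|m_t^S-a_t-b_t|^2dt.$$
*Here $a_t$ is a function of $(Z,\xi_{\le t})$ and $b_t$ is a function of $(G,\xi_{\le t})$. Both are progressively measurable, and $\mathbb E\int_0^T(|a_t|^2+|b_t|^2)dt<\infty$ for every $T$.*

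These losses use the likelihood weighting, under which score error controls the KL error of the reverse process (Chen et al., 2023). Clearly $L_{\rm dec}\le L_{\rm sum}$. The rates needed for vanishing error are
$$R_{\rm sum}=\lim_{\epsilon\downarrow0}\inf\{R(Y):L_{\rm sum}(Y)\le\epsilon\},\qquad R_{\rm dec}=\lim_{\epsilon\downarrow0}\inf\{R(Y):L_{\rm dec}(Y)\le\epsilon\},$$
with $\inf\emptyset=\infty$.

The rate is also the energy of the guidance signal: $R(Y)=\frac12\mathbb E\int_0^\infty|m^S_t-m_t|^2dt$. In particular, the best network that ignores both labels has error $R(Y)$.

**Definition 3.** *In a* conversation*, one party holds $Z$, the other holds $G$, and each has a private random seed. They alternately send finitely many messages, with values in standard Borel spaces. Each message is a measurable function of the sender's label, the sender's seed and the earlier messages. An output $\hat X$ is drawn from a kernel given the transcript $M$.*

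*The* cost *is $I(S;M)$ and the* error *is $d_{\rm TV}((S,\hat X),(S,X))$. Let $\mathrm{IC}_\delta$ be the infimum of the cost over conversations of error at most $\delta$. The* information complexity *is $\mathrm{IC}=\lim_{\delta\downarrow0}\mathrm{IC}_\delta$.*

### 2.1 General case

Our main result identifies the two quantities.

**Theorem 1.** *Under Assumption 1,*
$$R_{\rm sum}=\mathrm{IC}.$$
*When this value is finite, it is approached by latents $Y=(V,X)$ that append a single real coordinate $V$ to the data.*

The upper bound writes a transcript into the digits of $V$. As the noise decreases, the digits become visible one at a time, so the two branches take turns. The lower bound shows that any latent space in which scores nearly add can be imitated by a conversation at asymptotically the same cost.

Joint training changes the answer by at most a constant factor. Put $\gamma(\delta)=(1+\delta)\log(1+\delta)-\delta\log\delta$.

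**Theorem 2.** *Under Assumption 1,*
$$\mathrm{IC}/4\le R_{\rm dec}\le\mathrm{IC}.$$
*If $S$ takes $K<\infty$ values, then for every latent $Y$ and every $\delta$ with $\sqrt{L_{\rm dec}(Y)/2}<\delta\le1$,*
$$\mathrm{IC}_\delta\le4\Big(\sqrt{R(Y)}+\sqrt{L_{\rm dec}(Y)}\Big)^2+2\delta\log K+2\gamma(\delta).\tag{1}$$

**Remark 1.** The factor 4 cannot be replaced by a number below 2. Let $Z,G$ be uniform on $\{1,\dots,k\}$ and let $X=Z+G$. The latent $Y=X$ has $L_{\rm dec}=0$ and rate at most $\log(2k)$. A conversation has cost $I(Z;M|G)+I(G;M|Z)$, and either label is determined by $X$ and the other. Hence $\mathrm{IC}=2\log k$.

### 2.2 Special case: encoders that see only the data

A *quantization* is a pair $S'=(Z',G')$, where $Z'$ and $G'$ are finite-valued functions of $Z$ and $G$ respectively. Write $u_0,v_0$ for their laws. A function $\Phi(u,v)$ of two probability vectors is *biconvex* if it is convex in each argument separately.

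**Definition 4.** *The law of a random distribution for $S'$ is a* laminate *if that distribution is almost surely a product $u\otimes v$, and $\mathbb E\,\Phi(u,v)\ge\Phi(u_0,v_0)$ for every continuous biconvex $\Phi$.*

**Theorem 3.** *Under Assumption 1, the following are equivalent.*

1. *There are label-free latents with arbitrarily small $L_{\rm sum}$.*
2. *$\mathrm{IC}=I(S;X)$.*
3. *For every quantization, the law of the posterior $\Pr(S'=\cdot\mid X)$ is a laminate.*

*If $d\ge2$ and $X$ has a density, they are also equivalent to:*

4. *There are smooth diffeomorphisms $\phi$ of $\mathbb R^d$ with arbitrarily small $L_{\rm sum}(\phi(X))$.*

**Remark 2.** Item 2 says that, in the limit, the parties can sample $X$ while revealing nothing else about their labels. The orthogonal subspace model with isotropic Gaussian noise is a case that needs no interaction, since each party announces its own coordinates. Item 2 also holds for arbitrary $\psi$ whenever one label is a function of $X$. That label is announced first, and the other party then announces $X$.

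**Remark 3.** Item 3 implies $Z\perp G\mid X$, the conditional disentanglement assumption of Anonymous (2024). The next section shows that the biconvex inequalities are a real additional requirement.

## 3 Failure examples

Let $q$ be an odd prime. Split the $q+1$ directions of the affine plane $\mathbb F_q^2$ into two classes of equal size. Let $Z$ and $G$ be independent uniform lines with directions in the first and second class respectively. Let $X$ be their intersection point, viewed as an element of $\{0,\dots,q-1\}^2$.

Given $X$, the two lines are independent and uniform among the lines of their classes through $X$. Hence $Z\perp G$ and $Z\perp G\mid X$, and the product formula $p(x|z,g)=p(x|z)p(x|g)/p(x)$ is exact on clean data. In any label-free latent space, ignoring the labels gives error $I(S;X)=2\log q$.

**Theorem 4.** *In this model, every label-free latent satisfies*
$$L_{\rm sum}(Y)\ge L_{\rm dec}(Y)\ge\frac{\log q}{32}-1.$$

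The second example is a minimal source-filter model. It records the sign of one sample of an excitation passed through a filter.

**Theorem 5.** *Let $n$ be odd, let $Z,G$ be independent and uniform on $\{\pm1\}^n$, and let $X=\operatorname{sign}\langle Z,G\rangle$. Then $I(S;X)=\log2$, but every latent with $L_{\rm dec}(Y)\le10^{-6}$ has $R(Y)\ge n/600-1$.*

## 4 Related works

**Disentanglement and composition in DMs.** Our decomposed score follows Equation 12 of Anonymous (2024). A later version of that work proves finite-sample guarantees for independent subspaces (Wang et al., 2025). Bradley et al. (2025) give a sufficient factorization condition for score composition and study it in nonlinear feature spaces. They also treat out-of-distribution composition, which we do not. Gaudi et al. (2025) use the integrand of $L_{\rm sum}$ as a training penalty. Alesiani et al. (2026) obtain exact guidance rules under conditional independence given the noisy sample. To our knowledge, neither a characterization nor a lower bound over all latent spaces was previously available.

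**Information complexity and secure computation.** Information cost was introduced by Chakrabarti et al. (2001) and related to amortized communication by Braverman & Rao (2011). Under the two independence assumptions above, $X$ is a *pseudotranscript* in the sense of Prabhakaran & Prabhakaran (2016). Such variables need not be privately computable, as shown for deterministic functions by Kushilevitz (1992). Basu et al. (2022) study exact secure computation of randomized functions through lamination hulls. Item 2 of Theorem 3 is a limiting version of that notion.

**Proof techniques.** The duality in Lemma 4 is classical (Aumann & Hart, 1986; Pedregal, 1993). Related descriptions of information cost appear in Ma & Ishwar (2013) and Braverman et al. (2013). Stopping a gradually revealing protocol partway, as we do for Theorem 4, is an idea used by Bennett et al. (1999). The conversation lower bound behind Theorem 5 is of the known Gap-Hamming type (Vidick, 2012; Braverman et al., 2016; Hadar et al., 2019), and we include a short proof. Our contribution is the passage in both directions between conversations and diffusion scores, together with its consequences.

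## 5 Conclusion

For two independent factors, the price of a latent space in which separately trained scores add is the information complexity of the data. Orthogonal subspaces are one way to achieve additive scores, and interaction across noise levels is another.

Our latents use widely separated scales, and we give no bound on their conditioning or on the cost of learning them. Our lower bounds concern score accuracy, so they do not exclude a sampler that reaches the right distribution through inaccurate scores. The best constant in Theorem 2, which lies between 2 and 4, remains open.

# Appendix

## A Proof of Theorem 1

We use four standard facts.

**(F1) Filtering** (Kadota et al., 1971; Liptser & Shiryaev, 2001). Let $dO_t=f_t\,dt+dW_t$. Here $W$ is Brownian and $f$ is adapted, in a filtration that contains $S$ at time zero, and $\mathbb E\int_0^T|f_t|^2dt<\infty$ for all $T$. For a function $U$ of $S$, put $f_t^U=\mathbb E[f_t\mid O_{\le t},U]$. Then $O_t-\int_0^tf^U$ is a Brownian motion given $U$. If $U'$ is a function of $U$ and $\tau\le\infty$ is a stopping time of $O$, then
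$$I(U;O_{\le\tau}\mid U')=\tfrac12\,\mathbb E\int_0^\tau|f_t^U-f_t^{U'}|^2dt.$$
For $O=\xi$ we have $I(U;\mathcal F_\infty)=I(U;Y)$, since $\xi_t/t\to Y$.

**(F2) Continuity** (Winter, 2016). Suppose $U$ takes $K$ values. If two laws of $(U,O)$ have the same $U$-marginal and are within $\delta$ in total variation, their mutual informations differ by at most $2\delta\log K+\gamma(\delta)$. General $O$ reduces to finite $O$ by taking partitions.

**(F3) Conversations.** Given any prefix of a transcript, the two parties' labels and seeds are independent. A message does not change the posterior of the silent party. By conditional Jensen, one message at a time, the final posterior of any quantization therefore has a laminate law.

**(F4) Quantization.** Since $I(S;X)<\infty$, for each $\eta>0$ there is a quantization with $I(S;X|S')\le\eta$.

Put $c_t^U=m_t^U-m_t$. For finite labels, or for a specified quantization, let $\pi_t$ be the posterior given $\mathcal F_t$, with marginals $u_t,v_t$. These are bounded continuous martingales. The filtering equation reads
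$$du_t(z)=u_t(z)\,c^z_t\cdot dB_t,$$
where $B$ is Brownian and $c_t^z$ is the value of $c_t^Z$ when $Z=z$. The same holds for $v_t$. Define
$$\Delta_t=\pi_t-u_t\otimes v_t,\qquad\Delta^*=\sup_t\|\Delta_t\|_1.$$
A sequence of latents is *unentangled* if $\Delta^*\to0$ in probability.

A *binary conversation* on finite labels has a fixed number of one-bit messages. Each bit is drawn given the sender's label and the previous bits.

**Lemma 1.** *If $R(Y)<\infty$, then for every $\mathcal F_t$-stopping time $\tau$,*
$$I(Z;G|\mathcal F_\tau)\le\sqrt{R(Y)L_{\rm sum}(Y)},\qquad L_{\rm sum}(Y)=I(Z;G|Y)+\mathbb E\int_0^\infty c^Z_t\cdot c_t^G\,dt.\tag{2}$$
*If $L'_{\rm sum}$ denotes the loss computed with a quantization $S'$, then*
$$\sqrt{L_{\rm sum}(Y)}\le\sqrt{L'_{\rm sum}(Y)}+3\sqrt{I(S;Y|S')}.\tag{3}$$

**Lemma 2.** *(a) A sequence of latents with bounded rate and $L_{\rm sum}\to0$ is unentangled for every quantization. (b) For finite labels, an unentangled sequence has $L_{\rm sum}\to0$.*

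**Lemma 3.** *Along an unentangled sequence, every weak limit of the law of $\pi_\infty$ is a laminate.*

**Lemma 4.** *Let the labels be finite. Let $O_n$ be observations whose posterior laws converge weakly to a laminate. Then there are binary conversations with transcripts $M_n$ such that $I(S;M_n)-I(S;O_n)\to0$. Each of $M_n,O_n$ can be simulated from the other by a kernel, with total variation error tending to zero jointly with $S$.*

For a bit string $m$ of length $N$, put $y_\lambda(m)=(\sum_{j=1}^N\lambda^jm_j,0,\dots,0)\in\mathbb R^D$. Let $\Gamma_\lambda(m)$ be the closed ball of radius $\lambda^{N+1}$ around this point.

**Lemma 5.** *Let the labels be finite, fix $D$, and let $M_n$ be transcripts of binary conversations. There are $\lambda_n\in(0,1/8)$ with the following property. Suppose that strings $\tilde M_n$ and latents $Y_n\in\mathbb R^D$ satisfy*
$$d_{\rm TV}((S,\tilde M_n),(S,M_n))\to0,\qquad I(S;Y_n|\tilde M_n)\to0,\qquad\Pr\big(Y_n\notin\Gamma_{\lambda_n}(\tilde M_n)\big)\to0.$$
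*Then $L_{\rm sum}(Y_n)\to0$.*

### A.1 Proof of Lemma 1

Let $r=c^S-c^Z-c^G$. Since $c^Z$ and $c^G$ are conditional expectations of $c^S$,
$$\mathbb E[c^S\cdot r]=\mathbb E\big[|c^S|^2-|c^Z|^2-|c^G|^2\big],\qquad\mathbb E|r|^2=\mathbb E[c^S\cdot r]+2\,\mathbb E[c^Z\cdot c^G].$$
Both identities also hold conditionally on $\mathcal F_t$. By independence of the labels and (F1),
$$I(Z;G|\mathcal F_\tau)=I(S;\mathcal F_\tau)-I(Z;\mathcal F_\tau)-I(G;\mathcal F_\tau)=\tfrac12\,\mathbb E\int_0^\tau c^S_t\cdot r_t\,dt.$$
Cauchy–Schwarz gives the inequality in (2). Taking $\tau=\infty$ gives the identity.

For (3), use the norm $(\frac12\mathbb E\int|\cdot|^2dt)^{1/2}$. By (F1), the squared distance between $m^U$ and $m^{U'}$ is $I(U;Y|U')$ for $U=S,Z,G$. Independence gives
$$I(Z;Y|Z')\le I(Z;Y|Z',G')\le I(S;Y|S'),$$
and likewise for $G$. The triangle inequality finishes the proof. ∎

### A.2 Proof of Lemma 2

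Fix $\epsilon\in(0,1)$, and let $\tau$ be the first time that $\|\Delta_t\|_1\ge\epsilon$.

**(a)** Pinsker's inequality and (2) give
$$\tfrac12\epsilon^2\Pr(\tau<\infty)\le I(Z';G'|\mathcal F_\tau)\le I(Z;G|\mathcal F_\tau)\to0.$$

**(b)** Mutual information is uniformly continuous on a finite simplex, so $I(Z;G|Y)\to0$. It remains to bound the integral in (2). Since $\sum_zu_t(z)c_t^z=0$,
$$\mathbb E[c_t^Z\cdot c_t^G\mid\mathcal F_t]=\sum_{z,g}\Delta_t(z,g)\,c_t^z\cdot c_t^g.$$
Before $\tau$ we have $|\Delta_t(z,g)|\le\min\{\epsilon,u_t(z),v_t(g)\}$.

By Tanaka's formula, the expected total local time of $u_t(z)$ at level $x$ is at most $2\,\mathbb E(x-u_\infty(z))^+\le2x$. The occupation formula therefore gives
$$\mathbb E\int_0^\infty\min\{\epsilon,u_t(z)\}|c_t^z|^2dt\le\int_0^1\frac{\min\{\epsilon,x\}}{x^2}\,2x\,dx=2\epsilon\log(e/\epsilon).$$
The same bound holds for $v_t(g)$. If $S$ takes $K$ values, the times before $\tau$ thus contribute at most $2K\epsilon\log(e/\epsilon)$.

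By (F1), the times after $\tau$ contribute at most
$$\tfrac12\,\mathbb E\int_\tau^\infty(|c^Z_t|^2+|c^G_t|^2)dt=I(Z;\mathcal F_\infty|\mathcal F_\tau)+I(G;\mathcal F_\infty|\mathcal F_\tau)\le\Pr(\tau<\infty)\log K.$$
Take the limit along the sequence, and then let $\epsilon\to0$. ∎

### A.3 Proof of Lemma 3

Any limit is carried by products, since $\|\Delta_\infty\|_1\le\Delta^*$.

It suffices to test smooth biconvex functions. Indeed, let $U,V$ be independent, with smooth densities compactly supported in the relative interiors of the two simplices. Then $\mathbb E\,\Phi((1-\eta)u+\eta U,(1-\eta)v+\eta V)$ is smooth up to the boundary and biconvex, and it converges uniformly to $\Phi$ as $\eta\to0$.

In Itô's formula for $\Phi(u_t,v_t)$, the $uu$ and $vv$ terms are nonnegative. Hence
$$\mathbb E\,\Phi(u_\infty,v_\infty)-\Phi(u_0,v_0)\ge\sum_{z,g}\mathbb E\int_0^\infty H_t^{zg}\,d\langle u(z),v(g)\rangle_t,$$
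where $H_t^{zg}=\partial_{u(z)}\partial_{v(g)}\Phi(u_t,v_t)$. We show that each summand tends to zero. Below, $C$ depends only on $\Phi$ and the alphabets.

Fix $z,g$, and write $H=H^{zg}$ and $\Delta=\Delta(z,g)$. The product rule shows that $\Delta+\langle u(z),v(g)\rangle$ is an $L^2$ martingale starting at zero. Integration by parts gives
$$\mathbb E\int H\,d\langle u(z),v(g)\rangle=-\mathbb E[H_\infty\Delta_\infty]+\mathbb E\int\Delta\,dH+\mathbb E\langle H,\Delta\rangle_\infty.\tag{4}$$

Let $A$ be the sum of the quadratic variations of all coordinates of $u$ and $v$. These martingales are bounded, so $\mathbb EA_\infty^2\le C$ by the Burkholder–Davis–Gundy inequality. The process $H$ is bounded, and both its drift and its quadratic variation are dominated by $C\,dA$. The first two terms on the right of (4) are therefore at most $C\|\Delta^*\|_{L^2}$ in absolute value.

For the third term, Itô's formula gives
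$$\mathbb E\langle\Delta\rangle_\infty=\mathbb E\Delta_\infty^2+2\,\mathbb E\int\Delta\,d\langle u(z),v(g)\rangle\le C\|\Delta^*\|_{L^2}.$$
By the Kunita–Watanabe inequality, that term is at most $C\|\Delta^*\|_{L^2}^{1/2}$ in absolute value. Since $\Delta^*\le2$, convergence in probability implies $\|\Delta^*\|_{L^2}\to0$. ∎

### A.4 Proof of Lemma 4

Let $\mathcal C(u,v)$ be the set of final posterior laws of binary conversations started from the prior $u\otimes v$. This set is convex, because a conversation can begin with a coin flip and be padded with constant bits. We claim that every laminate $\nu$ lies in the weak closure of $\mathcal C(u_0,v_0)$.

For a Lipschitz function $f(u,v)$, define
$$\hat f(u,v)=\inf_{\mu\in\mathcal C(u,v)}\int f\,d\mu.$$
This function has three properties.

- *It satisfies $\hat f\le f$*, because the empty conversation is allowed.
- *It is biconvex.* A split $u=\theta u'+(1-\theta)u''$ is realized by sending 1 with probability $\theta u'(z)/u(z)$. The parties can then continue near-optimally from either posterior. The same applies to $v$.
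- *It is Lipschitz.* For a nonnegative matrix $w$, let $F(w)$ be $\|w\|_1$ times $f$ evaluated at the marginals of $w/\|w\|_1$. Then $F$ is Lipschitz in $\ell_1$. A fixed conversation has value $\sum_mF((u\otimes v)\,k_m)$, where $k_m(z,g)=\Pr(M=m|z,g)$ and the product is entrywise. Since $\sum_mk_m=1$, the Lipschitz bound does not depend on the conversation.

If $\nu$ were outside the closure, the Hahn–Banach theorem would give a continuous $f$, and hence a Lipschitz one, with $\int f\,d\nu<\hat f(u_0,v_0)$. This contradicts
$$\hat f(u_0,v_0)\le\int\hat f\,d\nu\le\int f\,d\nu.$$

We may thus choose $M_n$ whose posterior laws converge to the same limit as those of $O_n$. Mutual information is the expectation of a continuous function of the posterior, which gives the first assertion.

Weak convergence on a compact simplex implies Wasserstein convergence. So the marginal laws of $M_n$ and $O_n$ have couplings under which the expected $\ell_1$ distance between their posteriors tends to zero. Use the conditional laws of these couplings as the kernels. The simulation error is at most half of that expected distance. ∎

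### A.5 Proof of Lemma 5

**Step 1: the ideal case.** Fix a binary conversation with transcript $M$ of length $N$. Suppose that $S-M-Y$ is a Markov chain and that $Y\in\Gamma_\lambda(M)$ almost surely. We show that $\Delta^*\to0$ in probability as $\lambda\to0$, uniformly over the law of $Y$ given $M$.

Assign the string $m$ to the points of $\Gamma_\lambda(m)$. For $\lambda\le1/8$, two points whose strings agree in the first $k$ bits are within $4\lambda^{k+1}$ of each other. Two points whose strings first differ at bit $k$ are at least $\lambda^k/2$ apart.

Set $t_0=0$, $t_k=\lambda^{-2k-1/2}$ for $1\le k\le N$, and $t_{N+1}=\infty$. By Brownian scaling and time inversion, with probability tending to one,
$$\sup_{t\le t_k}|W_t|\le\lambda^{-k-1/2},\qquad\sup_{t\ge t_k}|W_t|/t\le\lambda^{k+1/8}\qquad(1\le k\le N).$$
Work on this event, and let $t_{k-1}<t\le t_k$. The likelihood of a point $y$ is proportional to $\ell(y)=\exp(-t|y-\xi_t/t|^2/2)$. For small $\lambda$ we have two estimates.

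- *Earlier bits are known.* Let $k\ge2$. If $y'$ has the true prefix $M_{<k}$ and $y$ does not, then $|y'-\xi_t/t|\le\lambda^{k-1}/8$ and $|y-\xi_t/t|\ge3\lambda^{k-1}/8$. Hence $\ell(y)/\ell(y')\le\exp(-\lambda^{-1/2}/16)$.
- *Later bits are invisible.* Let $k\le N$. If $y,y'$ have prefix $M_{<k}$ and share their $k$-th bit, then
$$\Big|\log\frac{\ell(y)}{\ell(y')}\Big|=\Big|(y-y')\cdot\Big(W_t+t\Big(Y-\frac{y+y'}2\Big)\Big)\Big|\le20\lambda^{1/2}.$$

For $k\le N$, the posterior of $M$ is therefore within $o(1)$ of a mixture of its prior laws conditioned on the prefixes $(M_{<k},0)$ and $(M_{<k},1)$. By (F3), the label posteriors given these two prefixes are products with a common factor. Every mixture of them is again a product. For $k=N+1$, the posterior of $M$ is within $o(1)$ of a point mass, which also gives a product.

Since $\pi_t=\sum_m\Pr(M=m|\mathcal F_t)\Pr(S=\cdot\,|M=m)$, Step 1 follows. Choose $\lambda_n$ so that every ideal latent for $M_n$ has $\Pr(\Delta^*>1/n)\le1/n$.

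**Step 2: perturbation.** Take the kernel of $Y_n$ given $\tilde M_n=m$, and move any mass outside $\Gamma_{\lambda_n}(m)$ to $y_{\lambda_n}(m)$. Applying this kernel to $M_n$ gives an ideal latent $Y_n'$. The three hypotheses and Pinsker's inequality imply
$$\delta_n:=d_{\rm TV}((S,Y_n),(S,Y_n'))\to0.$$

Let $\pi_t,\pi_t'$ be the two posterior functionals of the path. On finite horizons the two path laws are equivalent, so both functionals are defined under either law. For any two joint laws within $\delta_n$ in total variation, the triangle inequality shows that their posteriors are within $4\delta_n$ in expected $\ell_1$ distance.

Apply this to the path stopped when $\|\pi_t-\pi_t'\|_1$ reaches $\epsilon$, or at a finite horizon, and let the horizon grow. We obtain
$$\Pr\big(\sup_t\|\pi_t-\pi_t'\|_1>\epsilon\big)\le4\delta_n/\epsilon.$$
The probability that $\pi'_t$ stays near products changes by at most $\delta_n$ between the two laws. So $(Y_n)$ is unentangled, and Lemma 2(b) applies. ∎

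### A.6 Main proof

Fix $\eta>0$ and a quantization with $I(S;X|S')\le\eta$.

**The bound $\mathrm{IC}\le R_{\rm sum}$.** Suppose $R_{\rm sum}<\infty$. Take latents with $L_{\rm sum}(Y_n)\to0$ and $R(Y_n)\to R_{\rm sum}$. By Lemmas 2(a) and 3, along a subsequence the law of $\Pr(S'=\cdot\,|Y_n)$ converges to a laminate.

Lemma 4 gives conversations on $S'$ of cost at most $R_{\rm sum}+o(1)$. From their transcripts one can simulate $Y_n$, and hence $X$, with error $o(1)$ jointly with $S'$. Regarded as conversations on $S$, they have the same cost. By Pinsker's inequality, their error is at most $\sqrt{\eta/2}+o(1)$. Let $\eta\to0$.

**The bound $R_{\rm sum}\le\mathrm{IC}$.** Suppose $\mathrm{IC}<\infty$. Take a conversation of error at most $1/n$ and cost at most $\mathrm{IC}+1/n$. By (F3), Lemma 4 applies to the constant sequence given by its transcript. We obtain a binary conversation $M_n$ on $S'$, with output $\hat X_n$, such that
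$$I(S';M_n)\le\mathrm{IC}+2/n,\qquad d_{\rm TV}((S',\hat X_n),(S',X))\le2/n.$$

Couple maximally given $S'$, so that $\Pr(\hat X_n\ne X)\le2/n$. Take $M_n$ independent of $S$ given $(S',X)$. By (F2),
$$I(S';M_n,X)=I(S';M_n,\hat X_n)+o(1)=I(S';M_n)+o(1).$$
In particular, $I(S';X|M_n)\to0$.

With $\lambda_n$ from Lemma 5 in dimension $d+1$, put
$$Y_n=\Big(\sum_j\lambda_n^jM_{n,j},\ \theta_nX\Big).\tag{5}$$
Choose $\theta_n>0$ so small that $\Pr(Y_n\notin\Gamma_{\lambda_n}(M_n))\to0$. Lemma 5 gives $L'_{\rm sum}(Y_n)\to0$. Also $I(S;Y_n|S')=I(S;X|S')\le\eta$. By (3) and the chain rule,
$$\limsup L_{\rm sum}(Y_n)\le9\eta,\qquad\limsup R(Y_n)\le\mathrm{IC}+\eta.$$
Let $\eta\to0$. Scaling a latent changes neither $R$ nor $L_{\rm sum}$, so we may divide (5) by $\theta_n$ to obtain the form $(V,X)$. ∎

## B Proof of Theorem 2

### B.1 Splitting the reverse process

Fix $L>L_{\rm dec}(Y)$ and a horizon $T$. Bounded adapted step processes are dense in $L^2$. We may therefore choose bounded branches $a,b$, constant on the intervals of a finite grid, such that
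$$r=m^S-a-b\qquad\text{satisfies}\qquad\tfrac12\,\mathbb E\int_0^T|r_t|^2dt\le L.$$

Let $B,B'$ be independent Brownian motions. Define a law $Q$ for $S$ and a path $O=(\xi,\zeta)$ on $[0,T]$. The labels have their prior law, and
$$d\xi=(a+b)\,dt+dB,\qquad d\zeta=(a-b)\,dt+dB'.$$
The processes $(\xi+\zeta)/2$ and $(\xi-\zeta)/2$ have drifts $a$ and $b$ and independent noises. So **$Q$ is a conversation**: on each grid interval, each party announces its own path segment. Under $Q$, the label posterior is a product at every time.

For a bounded process $h$ adapted to $(S,\xi)$, define $P_h$ by giving $(S,\xi)$ its true law and setting $d\zeta=h\,dt+dB'$. Given $S$, the true drift of $\xi$ is $m^S$. Girsanov's theorem gives
$$D_{\rm KL}(P_h\|Q)=\tfrac12\,\mathbb E\int_0^T\big(|r_t|^2+|h_t-a_t+b_t|^2\big)dt.\tag{6}$$

### B.2 Main proof

The upper bound on $R_{\rm dec}$ follows from Theorem 1. For the rest, assume $R=R(Y)<\infty$ and take $P=P_{a-b}$. By (6), $d_{\rm TV}(P,Q)\le\sqrt{L/2}$.

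Under $P$, predict the drift of $O$ from $(G,\xi)$ by $(m^G,\ \mathbb E[a|\mathcal F_t,G]-b)$. We have
$$a-\mathbb E[a|\mathcal F_t,G]=(m^S-m^G)-(r-\mathbb E[r|\mathcal F_t,G]),$$
and $\frac12\mathbb E\int|m^S-m^G|^2dt\le R$. Conditional expectation minimizes squared error, so (F1) yields
$$I_P(Z;O)\le I_P(Z;O|G)\le R+(\sqrt R+\sqrt L)^2\le2(\sqrt R+\sqrt L)^2.$$
The same bound holds for $I_P(G;O)$.

Fix a quantization with $K$ values and a number $\delta\in(\sqrt{L/2},1]$. Each party privately resamples its label given the quantized value, and the two parties run $Q$. By (F3) and (F2), the cost is
$$I_Q(Z';O)+I_Q(G';O)\le4(\sqrt R+\sqrt L)^2+2\delta\log K+2\gamma(\delta).$$

Draw the output from the true conditional law of $X$ given $\xi_{\le T}$. Under $P$, this has error at most $\sqrt{I(S;Y|\mathcal F_T)/2}$, which tends to zero as $T\to\infty$. For large $T$, the conversation therefore has error at most $\delta+\sqrt{I(S;X|S')/2}$.

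For finite labels, take $S'=S$ and let $L\downarrow L_{\rm dec}(Y)$. This proves (1).

In general, apply the bound along latents with $L_{\rm dec}\to0$ and $R\to R_{\rm dec}$, letting $L,\delta\to0$ with $S'$ fixed. Then refine $S'$ using (F4). This gives $\mathrm{IC}\le4R_{\rm dec}$. ∎

## C Proof of Theorem 3

**1 ⇒ 2.** Label-free latents have the smallest possible rate, $I(S;X)$. So $R_{\rm sum}=I(S;X)$, and Theorem 1 applies.

**2 ⇒ 3.** Theorem 1 gives latents with $L_{\rm sum}(Y_n)\to0$ and
$$I(S;Y_n|X)=R(Y_n)-I(S;X)\to0.$$
For any quantization, Pinsker's inequality shows that $\Pr(S'=\cdot\,|Y_n)-\Pr(S'=\cdot\,|X)\to0$ in $L^1$. Apply Lemmas 2(a) and 3.

**3 ⇒ 1.** Fix a quantization with $I(S;X|S')\le\eta$, and apply Lemma 4 with $O_n=X$. It gives binary conversations $M_n$, and strings $\tilde M_n$ drawn from $X$ alone, with
$$d_{\rm TV}((S',\tilde M_n),(S',M_n))\to0.$$
By (F2), $I(S';\tilde M_n)\to I(S';X)$, so $I(S';X|\tilde M_n)\to0$.

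Use (5) with $\tilde M_n$ in place of $M_n$. These latents are label-free. Lemma 5 and (3) give $\limsup L_{\rm sum}\le9\eta$, and $\eta$ is arbitrary.

**3 ⇒ 4.** We use the purification theorem of Dvoretzky et al. (1951): given finitely many finite atomless measures, a kernel into a finite set can be replaced by a measurable function with the same image of each measure. The measures $\Pr(S'=s',X\in\cdot)$ are atomless. We may thus take $\tilde M_n$ above to be a function of $X$, without changing its joint law with $S'$.

Since $X$ has a density, there are finitely many disjoint closed cubes, each assigned a string, such that $X$ lies in a cube assigned $\tilde M_n(X)$ with probability at least $1-1/n$.

Take $\lambda_n$ from Lemma 5 in dimension $d$. Because $d\ge2$, some compactly supported diffeomorphism sends the centres of the cubes to distinct interior points of their assigned balls $\Gamma_{\lambda_n}(m)$. Precompose it with a diffeomorphism that contracts each cube sufficiently toward its centre, supported in disjoint neighbourhoods of the cubes.

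The resulting map $\phi_n$ sends each cube into its ball. It is the identity outside a compact set, so $\phi_n(X)$ has a finite second moment. Moreover $I(S';\phi_n(X)|\tilde M_n)=I(S';X|\tilde M_n)\to0$. Apply Lemma 5 and (3) as before.

**4 ⇒ 1** is immediate. ∎

## D Proof of Theorem 4

Fix a label-free latent and $L>L_{\rm dec}(Y)$. Choose $T$ so that some decoder $\hat x(\xi_{\le T})$ equals $X$ with probability at least $3/4$. Take $a,b,Q$ from Section B.1. We construct a law $P$ close to $Q$ in KL divergence, and then an event that distinguishes them.

**Step 1: a label-free comparison law.** Let $\bar a_t$ and $\bar b_t$ be the averages of the two branches over the lines through $X$ in their respective classes. Since $Y$ is label-free, $m^S_t$ is a function of $(X,\xi_{\le t})$. Given these variables, $Z$ and $G$ are independent and uniform. Hence the three terms in
$$r=(m^S-\bar a-\bar b)-(a-\bar a)-(b-\bar b)$$
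are orthogonal in $L^2$.

For $P=P_{\bar a-\bar b}$, Equation (6) gives $D_{\rm KL}(P\|Q)\le2L$. Under $P$, the whole path $O$ is independent of $S$ given $X$. Put $\kappa=2L+\log2$. By data processing, every event $E$ satisfies
$$P(E)\log\frac1{Q(E)}\le\kappa.\tag{7}$$

**Step 2: an incidence bound.** Suppose that at most a quarter of the lines of one class are marked. For a uniform point, the lines through it in the $(q+1)/2$ directions of this class are pairwise independent. The marked fraction among them has mean at most $1/4$ and variance at most $1/(2q)$. By Chebyshev's inequality, this fraction reaches $1/2$ for at most a proportion $8/q$ of the points.

**Step 3: marking lines.** Let $\bar Q$ be the law of $O$ under $Q$. Let $\alpha_t(z)$ and $\beta_t(g)$ be the ratios of posterior to prior probability under $Q$. They are continuous nonnegative $\bar Q$-martingales starting at 1. Since the posterior is a product, $\alpha_t(z)\beta_t(g)$ is the likelihood ratio of $Q(\cdot|z,g)$ to $\bar Q$ up to time $t$.

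Set $\Lambda=8e^{4\kappa}$, and mark a line permanently when its ratio first reaches $\Lambda$. Let $E_0$ be the event that more than a quarter of some class is marked by time $T$. Doob's and Markov's inequalities give $Q(E_0)\le8/\Lambda$. By (7), $P(E_0)\le1/4$.

For a point $x$, let $\tau_x$ be the first time at which at least half of its lines in some class are marked. Set $\tau_x=T$ if this does not happen by time $T$. Call $x$ *exposed* if both of the following hold:

- at time $\tau_x$, at most a quarter of each class is marked;
- the half threshold is reached by time $T$, or else $x=\hat x$.

Whether $x$ is exposed is determined at time $\tau_x$. On each path, apply Step 2 at the latest time $\tau_x$ of an exposed point. The proportion of exposed points is at most $16/q+1/q^2\le17/q$.

**Step 4: the distinguishing event.** Let
$$E=\{X\text{ is exposed},\ \ \alpha_{\tau_X}(Z)\le\Lambda,\ \ \beta_{\tau_X}(G)\le\Lambda\}.$$
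For each pair $(z,g)$, change measure from $Q(\cdot|z,g)$ to $\bar Q$ at time $\tau_{z\cap g}$. Averaging over pairs gives
$$Q(E)\le\Lambda^2\,\mathbb E_{\bar Q}[\text{proportion of exposed points}]\le17\Lambda^2/q.$$

Under $P$, the point $X$ is exposed whenever $E_0$ fails and $\hat x=X$. This has probability at least $1/2$. In each class, fewer than half of the lines through $X$ are marked strictly before $\tau_X$. By continuity, the others have ratio at most $\Lambda$ at time $\tau_X$. Given $(X,O)$, the true lines are independent and uniform, so $P(E)\ge1/8$.

Now (7) gives $\log(q/(17\Lambda^2))\le8\kappa$. Therefore
$$\log q\le16\kappa+\log1088\le32(L+1).$$
Let $L\downarrow L_{\rm dec}(Y)$. ∎

## E Proof of Theorem 5

Consider a conversation with transcript $M$ and finite cost $J$. Multiply each coordinate of $Z$ and $G$ by the absolute value of a fresh standard Gaussian. This gives standard Gaussian vectors $\tilde Z,\tilde G$ that are independent given $M$, with $I(\tilde Z;M)+I(\tilde G;M)=J$.

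Let $\mu_Z,\mu_G$ be their means and $\Sigma_Z,\Sigma_G$ their covariances given $M$. Put $\varphi(x)=x-1-\log x$, so that $\varphi(x)\ge(\sqrt x-1)^2$. The Gaussian maximum entropy property gives
$$\mathbb E\big[|\mu_Z|^2+|\mu_G|^2+\operatorname{tr}\varphi(\Sigma_Z)+\operatorname{tr}\varphi(\Sigma_G)\big]\le2J.\tag{8}$$

For all $x,y>0$,
$$xy\ge x+y-1-3\varphi(x)-3\varphi(y).$$
To check this, by symmetry we need only consider $x=(1+\alpha)^2$ and $y=(1-\beta)^2$ with $\alpha\ge0$ and $0\le\beta<1$. In that case $(x-1)(1-y)\le4\alpha\beta+\alpha^2\le3(\alpha^2+\beta^2)$.

The squared inner products between two orthonormal eigenbases form a doubly stochastic matrix. Hence
$$\operatorname{Var}(\langle\tilde Z,\tilde G\rangle\mid M)\ge\operatorname{tr}(\Sigma_Z\Sigma_G)\ge\operatorname{tr}\Sigma_Z+\operatorname{tr}\Sigma_G-n-3\operatorname{tr}\varphi(\Sigma_Z)-3\operatorname{tr}\varphi(\Sigma_G).$$
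We have $\mathbb E\operatorname{tr}\Sigma_Z=n-\mathbb E|\mu_Z|^2$, and likewise for $G$. By (8), the expected conditional variance is at least $n-6J$. The unconditional variance is $n$, so the conditional mean has second moment at most $6J$.

Let $V=\langle Z,G\rangle/\sqrt n$. Since $\mathbb E[\langle\tilde Z,\tilde G\rangle|M]=(2/\pi)\sqrt n\,\mathbb E[V|M]$,
$$\mathbb E\big(\mathbb E[V|M]\big)^2\le15J/n.$$

Suppose the conversation has error at most $\delta=10^{-3}$. We may assume that $\hat X\in\{\pm1\}$. From $\mathbb EV^2=1$ and $\mathbb EV^4\le3$, Hölder's inequality gives $\mathbb E|V|\ge1/\sqrt3$. A maximal coupling of $\hat X$ and $X$ given $S$ yields
$$\sqrt{15J/n}\ge\mathbb E[V\hat X]\ge1/\sqrt3-2\sqrt\delta\ge1/2.$$
Thus $\mathrm{IC}_\delta\ge n/60$.

Finally, apply (1) with $K=4^n$ and $L_{\rm dec}(Y)\le10^{-6}$:
$$n/60\le8R(Y)+0.0028\,n+0.02.$$
This implies $R(Y)\ge n/600-1$. ∎
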